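# A Short Proof of the Dynamic Regret Bound for Distributed Online Aggregative Optimization in an Unknown Dynamic Environment

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper revisits the dynamic regret bound of Yang, Wang, Zhang, Lin and Huang for distributed online aggregative optimization with unknown dynamics. A short, self-contained proof of their theorem is given, with the same constants. One contraction inequality controls all the network errors, and one chain of Bregman inequalities then bounds the regret. Their growth assumption is stated in one form and used in another, and the theorem is proved for both. The same argument shows that, when the mirror map has a Lipschitz Hessian, a bound of the same order holds without any growth assumption.

**Keywords:** online optimization; aggregative variable; mirror descent; average tracking; dynamic regret

**MSC:** 68W15

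## 1. Introduction

In distributed online optimization, the agents of a network make decisions against private costs that change over time, and they communicate only with their neighbors. A recent account of the subject is [1].

In aggregative problems, each cost also depends on a network-wide average that no agent can evaluate alone. Li, Yi and Xie [2] estimated this average by distributed tracking and bounded the resulting dynamic regret. Carnevale, Camisa and Notarstefano [3] allowed the constraints and the aggregation functions to vary as well.

Another line of work exploits a model of how the minimizer moves. Hall and Willett [4] inserted such a model into mirror descent, and Shahrampour and Jadbabaie [5] analyzed a distributed version in which all agents know the model. Yang et al. [6] combined aggregative costs with a model that must be estimated, building on the non-aggregative algorithm of their Reference 11. Their proof, the only one of their theorem known to us, passes through six lemmas and imports five results from three other papers.

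This paper proves the theorem of [6] from two elementary lemmas, with no imported estimate. There are three simplifications.

- Vector and matrix states are stacked and measured in the spectral norm, so one contraction covers all four consensus recursions.
- The decisions before, during and after a round lie in a single small ball. This replaces the separate estimates of disagreement, drift of the mean and movement.
- One three-point inequality handles both the mirror step and the error in the estimated dynamics.

The tools are classical. The plan of bounding network errors and then telescoping a divergence follows [4–6], and the final absorption of the model error is that of [6]. Contraction of stacked states is standard in gradient tracking [7]. The spectral gap estimate is a variant of the variance argument in [8]. The three-point identity and its use in mirror descent come from [9,10].

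Sections 2 and 3 fix the notation and the problem. Section 4 states the results, and Section 5 concludes. The proofs are in Appendices A–D.

## 2. Preliminaries

### 2.1. Notations

Write $[T]=\{1,\dots,T\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For vectors or matrices $u_1,\dots,u_N$ of one size, let $u=\operatorname{col}(u_i)$ be their vertical stack, $\bar u$ their mean, and $u^\perp=\operatorname{col}(u_i-\bar u)$. Then

$$\max_i\|u_i\|\le\|u\|\le\Big(\sum_i\|u_i\|^2\Big)^{1/2},\qquad \|u^\perp\|\le\|u\|. \tag{1}$$

For vectors, the second inequality is an equality.

### 2.2. Graph Theory

The $N\ge2$ agents communicate over a graph $\mathcal G$ with a doubly stochastic weight matrix $W$. Its second-largest singular value is $\sigma=\|W-J\|$, where $J=\mathbf 1\mathbf 1^{\mathsf T}/N$. For a stack $u$, let $Wu=\operatorname{col}(\sum_jW_{ij}u_j)$. This operation preserves the mean. Since $(Wu)^\perp=((W-J)\otimes I)u^\perp$,

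$$\|(Wu)^\perp\|\le\sigma\|u^\perp\|. \tag{2}$$

### 2.3. Bregman Divergence

Let $\mathcal R:\mathbb R^n\to\mathbb R$ be differentiable and $1$-strongly convex, and let $D(a,b)=\mathcal R(a)-\mathcal R(b)-\langle\nabla\mathcal R(b),a-b\rangle$. Then

$$D(a,b)-D(a,c)\le\langle\nabla\mathcal R(b)-\nabla\mathcal R(c),\,b-a\rangle, \tag{3}$$

because the right side minus the left side equals $D(b,c)\ge0$.

## 3. Problem Formulation

Let $\mathcal X\subset\mathbb R^n$ be compact and convex with $0\in\mathcal X$. At time $t$, let $x_t^*$ be a solution of

$$\min_{x\in\mathcal X}\sum_{i=1}^Nf_{i,t}(x,v(x)),\qquad v(x)=\frac1N\sum_{i=1}^N\psi_i(x)\in\mathbb R^d. \tag{4}$$

Each composite cost $f_{i,t}(x):=f_{i,t}(x,v(x))$ is convex. Agent $i$ has an observation $A_{i,t}\in\mathbb R^{n\times n}$ of the unknown dynamics. The least-squares fit to these observations is their mean $A_t^*$. Put

$$\theta_t=x_{t+1}^*-A_t^*x_t^*,\qquad C_T=\sum_{t=1}^T\|\theta_t\|,\qquad Q=\max_{x\in\mathcal X}\|x\|,\qquad R^2=\max_{x,y\in\mathcal X}D(x,y).$$

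The dynamic regret of the decisions $x_{i,t}$ is

$$\operatorname{Reg}(T)=\sum_{t=1}^T\sum_{i=1}^N\big(f_{i,t}(x_{i,t})-f_{i,t}(x_t^*)\big). \tag{5}$$

Let $\eta>0$ be the step size, and set $A_{i,0}=A^\circ$ for a common initial matrix $A^\circ$. As in [6], $\mathcal X$ contains all decisions, and $\mathcal Y\subseteq\mathbb R^d$ contains the aggregates and their estimates.

**Assumption 1.** The graph $\mathcal G$ is undirected and connected. For some $\alpha\in(0,1)$, $W_{ij}\ge\alpha$ whenever $i=j$ or $(i,j)$ is an edge.

**Assumption 2.** The functions $f_{i,t}(\cdot)$, $\psi_i$ and $\nabla\psi_i$ are $L$-Lipschitz on $\mathcal X$. On $\mathcal X\times\mathcal Y$, the partial gradients $\nabla_1f_{i,t}$ and $\nabla_2f_{i,t}$ are $L$-Lipschitz in each argument and have norm at most $H$.

**Assumption 3.** On $\mathcal X$, the divergence $D$ is $K$-Lipschitz in its first argument and convex in its second, and $\nabla\mathcal R$ is $L_R$-Lipschitz.

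**Assumption 4.** For $t\in[T]$ and $x,y\in\mathcal X$,

$$\|A_t^*-I\|\le M_A\eta,\qquad \sum_{i=1}^N\|A_{i,t}-A_{i,t-1}\|\le M\eta,\qquad D(A_t^*x,A_t^*y)\le D(x,y).$$

**Assumption 5.** For some $\iota>0$, one of the following holds for all $i$, $t$ and $x,y\in\mathcal X$:

- (a) $|f_{i,t}(x)-f_{i,t}(y)|\ge\iota\|x-y\|$, and $A^\circ=0$;
- (b) $f_{i,t}(x)-f_{i,t}(x_t^*)\ge\iota\|x-x_t^*\|$, and $A^\circ$ is arbitrary.

Gradients of $f_{i,t}$ and $\psi_i$ in $x$ are taken along the span of $\mathcal X$, since other components do not affect the decisions. Thus $\|\nabla\psi_i\|\le L$ and $\|\nabla f_{i,t}\|\le G:=H+HL$.

Assumption 4 is understood to include $A_t^*\mathcal X\subseteq\mathcal X$, so that $D$ is evaluated only where Assumption 3 applies. This is tacit in [6], and case (a) of Theorem 1 does not use it.

**Remark 1.** Case (a) consists of the lower bound and the initialization stated in [6]. The inequality in case (b) is the one used there to pass from (A20) to (A21). It does not follow from (a), as the costs $2x$ and $-x$ on $[0,1]$ show. Moreover, $A^\circ=0$ forces $(M_A+M)\eta\ge1$, which excludes small steps. Case (a) therefore gives the theorem as stated, while case (b), for instance with $A^\circ=I$, is the version that yields a sublinear rate. Both are proved below.

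## 4. Main Result

The algorithm of [6] is, for $i\in[N]$ and $t\in[T]$,

$$\hat A_{i,t}=\sum_jW_{ij}\hat A_{j,t-1}+A_{i,t}-A_{i,t-1}, \tag{6a}$$

$$\hat x_{i,t+1}=\arg\min_{x\in\mathcal X}\{\eta\langle x,g_{i,t}\rangle+D(x,y_{i,t})\}, \tag{6b}$$

$$x_{i,t+1}=\sum_jW_{ij}\hat A_{j,t}\,\hat x_{i,t+1}, \tag{6c}$$

$$y_{i,t+1}=\sum_jW_{ij}x_{j,t+1}, \tag{6d}$$

$$v_{i,t+1}=\sum_jW_{ij}v_{j,t}+\psi_i(x_{i,t+1})-\psi_i(x_{i,t}), \tag{6e}$$

$$z_{i,t+1}=\sum_jW_{ij}z_{j,t}+\nabla\psi_i(x_{i,t+1})-\nabla\psi_i(x_{i,t}), \tag{6f}$$

where $z_{i,t}\in\mathbb R^{n\times d}$ and $g_{i,t}=\nabla_1f_{i,t}(x_{i,t},v_{i,t})+z_{i,t}\nabla_2f_{i,t}(x_{i,t},v_{i,t})$. It starts from

$$\hat A_{i,0}=A^\circ,\qquad x_{i,1}=y_{i,1}=0,\qquad v_1=W\operatorname{col}(\psi_i(0)),\qquad z_1=W\operatorname{col}(\nabla\psi_i(0)).$$

For $A^\circ=0$, this is exactly the state produced by round $0$ in [6]. Let $P$ bound all $\|v_{i,1}\|$ and $\|z_{i,1}\|$.

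The error in the estimated dynamics is $E_{i,t}=\sum_jW_{ij}\hat A_{j,t}-A_t^*$. In [6], the constant $\lambda\in(0,1)$ is specified only by the property

$$\|E_{i,t}\|\le\frac{8M\eta}{1-\lambda}. \tag{7}$$

Fix any such $\lambda$. Lemma 2(i) below proves that every $\lambda\in(\sigma,1)$ qualifies.

With $\beta=1-\frac{\alpha}{2N^2}$, $\gamma=\beta^{-2}$ and $\Lambda=L+L^2+H$, the constants of [6] are

$$\begin{aligned}
\Delta_1&=NP\gamma+\tfrac{2NL\beta}{1-\beta}+4L, & \Delta_2&=H\Delta_1+G,\\
\Delta_3&=\sqrt N\Delta_4, & \Delta_4&=\Delta_2+M_AQ+\tfrac{8MQ}{1-\lambda},\\
\Delta_5&=L\Delta_4\big(\tfrac{N\gamma\beta}{1-\beta}+2\big), & \Delta_6&=2L\Delta_3\big(\tfrac{N\gamma\beta}{1-\beta}+3\big),\\
\Delta_7&=\tfrac{8L_RMQ}{1-\lambda}, & \Delta_8&=2Q\Lambda\big(\Delta_5+\tfrac{\Delta_6}{1-\sigma}\big)+\tfrac{NG^2}{2}+\tfrac{2NG\Delta_3}{1-\sigma},
\end{aligned}$$

$$\Delta_9=2NQ\Delta_7+\Delta_7C_T+2QN^2P\Lambda\tfrac{\gamma\beta}{1-\beta}.$$

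A few symbols are corrupted in our copy of [6]. We read $\beta$ and $\gamma$ as in [2], the factor $L_R$ in $\Delta_7$ as indicated by Remark 4 of [6], and the middle condition of Assumption 4 as a bound on the increments in (6a).

Finally, put $\kappa=1/(1-\sigma)$ and $\delta=\kappa\Delta_3\eta$.

**Lemma 1.** *Let Assumption 1 hold.*

*(i) $\sigma\le1-\alpha/N^2$, and hence $1\le\kappa\le\frac1{2(1-\beta)}$.*

*(ii) If stacks $u_k$ satisfy $\|u_{k+1}-Wu_k\|\le c$ for $s\le k<t$, then $\|u_t^\perp\|\le\sigma^{t-s}\|u_s^\perp\|+\kappa c$.*

**Lemma 2.** *Let Assumptions 1, 2 and 4 hold. For $i\in[N]$ and $t\in[T]$:*

*(i) $\|E_{i,t}\|\le\kappa M\eta$ and $\sum_jE_{j,t}=0$;*

*(ii) the stacks $x_t$, $\hat x_{t+1}$ and $x_{t+1}$ all lie within distance $\delta$ of $\operatorname{col}(\bar x_t,\dots,\bar x_t)$;*

*(iii) $\|g_{i,t}-\nabla f_{i,t}(x_{i,t})\|\le\Lambda\varepsilon_t$, where $\varepsilon_t=\sqrt NP\sigma^{t-1}+4\kappa L\delta$.*

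**Theorem 1** (Theorem 1 of [6]). *Let Assumptions 1–5 hold with $\iota>\Delta_7$. Then algorithm (6) satisfies*

$$\operatorname{Reg}(T)\le\frac{L}{\iota-\Delta_7}\Big\{\Delta_8\eta T+\frac{2NR^2+NKC_T}{\eta}+\Delta_9\Big\}. \tag{8}$$

**Remark 2.** Table 1 compares the two proofs. Beyond giving $\sigma<1$, Lemma 1(i) serves only to recover the particular constants of [6].

**Table 1.** Comparison of the proofs of Theorem 1.

| | Proof in [6] | This paper |
|---|---|---|
| Lemmas | Six, two of them by citation | Two |
| Imported results | Five | None |
| Network errors | Unrolled sums with rates $\lambda,\beta,\sigma$ | Contraction (2) |
| Motion of the decisions | Separate bounds on disagreement, drift and movement | One ball |
| Mirror step and model error | Two imported lemmas and Young's inequality | Inequality (3) |

The next result is a by-product and is not needed for Theorem 1. It covers every quadratic $\mathcal R$, and it allows the local costs to have different minimizers.

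**Theorem 2.** *Let Assumptions 1–4 hold, and let $\mathcal R$ have a Lipschitz Hessian on $\mathcal X$. Then, with no growth assumption,*

$$\operatorname{Reg}(T)=O\Big(1+\eta T+\frac{1+C_T}{\eta}\Big),$$

*where the implied constant does not depend on $\eta$, $T$ or $C_T$.*

**Remark 3.** Take $\eta=\eta_0/\sqrt T$. If $C_T$ is bounded and the constants in the assumptions do not depend on $T$, then Theorem 1 in case (b) and Theorem 2 each give $\operatorname{Reg}(T)=O(\sqrt T)$.

## 5. Conclusions

The regret bound of [6] follows from the contraction of disagreement and the three-point inequality. The growth assumption is needed only to absorb the errors in the estimated dynamics. These errors sum to zero over the network, so the assumption can be dropped when the mirror map has a Lipschitz Hessian.

## Appendix A

**Proof of Lemma 1.** (i) Let $u\in\mathbb R^N$ have mean zero and norm one. Put $w=Wu$ and $\rho=\max_iu_i-\min_iu_i$. The entries of $u$ have variance $1/N$, which is at most $\rho^2/4$.

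Follow a simple path from a largest entry to a smallest one, and split each step as $u_i-u_j=(u_i-w_i)+(w_i-u_j)$. This writes $\rho$ as a sum of fewer than $2N$ terms. Their squares occur at distinct places in the sum below, with weights at least $\alpha$. Double stochasticity and Cauchy–Schwarz give

$$1-\|w\|^2=\sum_{i,j}W_{ij}(u_j-w_i)^2\ge\frac{\alpha\rho^2}{2N}\ge\frac{2\alpha}{N^2}.$$

Hence $\sigma^2\le1-2\alpha/N^2\le(1-\alpha/N^2)^2$.

(ii) By (1) and (2), $\|u_{k+1}^\perp\|\le\sigma\|u_k^\perp\|+c$. Iterating gives the claim. ∎

## Appendix B

**Proof of Lemma 2.** Since $W$ preserves means, the means of $\hat A_{i,t}$, $v_{i,t}$ and $z_{i,t}$ over $i$ always equal those of $A_{i,t}$, $\psi_i(x_{i,t})$ and $\nabla\psi_i(x_{i,t})$, respectively.

(i) Apply Lemma 1(ii) to (6a), with $\hat A_0^\perp=0$ and $c=M\eta$. It gives $\|\hat A_t^\perp\|\le\kappa M\eta$. Both claims follow because $E_t=(W\hat A_t)^\perp$.

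(ii) Apply Lemma 1(ii) to (6f), with $\|z_1\|\le\sqrt NL$ and $c=2\sqrt NL$. Together with Lemma 1(i) and $\beta\ge7/8$, it gives

$$\|z_{i,t}\|\le L+3\sqrt NL\kappa\le L+\Delta_1.$$

Thus $\|g_{i,t}\|\le\Delta_2$. The optimality condition for (6b) is

$$\langle\nabla\mathcal R(\hat x_{i,t+1})-\nabla\mathcal R(y_{i,t}),\,\hat x_{i,t+1}-a\rangle\le\eta\langle g_{i,t},\,a-\hat x_{i,t+1}\rangle,\qquad a\in\mathcal X. \tag{A1}$$

With $a=y_{i,t}$, strong convexity gives $\|\hat x_{i,t+1}-y_{i,t}\|\le\Delta_2\eta$. By Assumption 4 and (7),

$$\|x_{i,t+1}-\hat x_{i,t+1}\|=\|(A_t^*-I+E_{i,t})\hat x_{i,t+1}\|\le(\Delta_4-\Delta_2)\eta.$$

So the stacks $\hat x_{t+1}$ and $x_{t+1}$ are both within $\Delta_3\eta$ of $y_t=Wx_t$. As $x_1=0$, Lemma 1(ii) gives $\|x_t^\perp\|\le\delta$. By (2), $Wx_t$ is then within $\sigma\delta$ of $\operatorname{col}(\bar x_t,\dots,\bar x_t)$. The claim follows from $\sigma\delta+\Delta_3\eta=\delta$.

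(iii) By (ii), $\|x_{t+1}-x_t\|\le2\delta$, so Lemma 1(ii) applies to (6e) and (6f) with $c=2L\delta$. Also $\|x_{j,t}-x_{i,t}\|\le2\delta$. Therefore

$$\begin{aligned}
\|v_{i,t}-v(x_{i,t})\|&\le\|v_t^\perp\|+\frac1N\sum_j\|\psi_j(x_{j,t})-\psi_j(x_{i,t})\|\\
&\le\sqrt NP\sigma^{t-1}+2\kappa L\delta+2L\delta\le\varepsilon_t.
\end{aligned}$$

The same computation gives $\|z_{i,t}-\nabla v(x_{i,t})\|\le\varepsilon_t$.

Replacing $z_{i,t}$ by $\nabla v(x_{i,t})$ changes $g_{i,t}$ by at most $H\varepsilon_t$. Then replacing $v_{i,t}$ by $v(x_{i,t})$ changes it by at most $(L+L^2)\varepsilon_t$. The result is $\nabla f_{i,t}(x_{i,t})$. ∎

## Appendix C

**Proof of Theorem 1.** *Case (b).* Define

$$r_{i,t}=\eta^{-1}\big\langle\nabla\mathcal R(x_{i,t+1})-\nabla\mathcal R(A_t^*\hat x_{i,t+1}),\;x_{i,t+1}-x_{t+1}^*\big\rangle.$$

The three lines below use, in order, inequality (3), Assumptions 3 and 4, and inequality (3) together with (A1):

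$$\begin{aligned}
D(x_{t+1}^*,x_{i,t+1})-\eta r_{i,t}&\le D(x_{t+1}^*,A_t^*\hat x_{i,t+1})\\
&\le D(x_t^*,\hat x_{i,t+1})+K\|\theta_t\|\\
&\le D(x_t^*,y_{i,t})-\eta\langle g_{i,t},\hat x_{i,t+1}-x_t^*\rangle+K\|\theta_t\|.
\end{aligned} \tag{A2}$$

Convexity of $f_{i,t}$ and Lemma 2(ii)–(iii) give

$$\begin{aligned}
f_{i,t}(x_{i,t})-f_{i,t}(x_t^*)&\le\langle\nabla f_{i,t}(x_{i,t}),\hat x_{i,t+1}-x_t^*\rangle+2G\delta\\
&\le\langle g_{i,t},\hat x_{i,t+1}-x_t^*\rangle+2Q\Lambda\varepsilon_t+2G\delta.
\end{aligned} \tag{A3}$$

Since $D(x_t^*,\cdot)$ is convex and $W$ is doubly stochastic, $\sum_iD(x_t^*,y_{i,t})\le\sum_iD(x_t^*,x_{i,t})$. Hence (A2) telescopes when summed over $i$ and $t$, and (A3) yields

$$\operatorname{Reg}(T)\le B+\sum_{t=1}^T\sum_{i=1}^Nr_{i,t}, \tag{A4}$$

where

$$B=\frac{NR^2+NKC_T}{\eta}+2NG\delta T+2Q\Lambda\big(4N\kappa L\delta T+N^{3/2}P\kappa\big).$$

Assumption 5 has not been used so far.

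Let $S=\sum_{t=1}^T\sum_i\|x_{i,t}-x_t^*\|$. Since $x_{i,t+1}-A_t^*\hat x_{i,t+1}=E_{i,t}\hat x_{i,t+1}$, inequality (7) gives $r_{i,t}\le\Delta_7\|x_{i,t+1}-x_{t+1}^*\|$. By Assumption 5(b),

$$\iota S\le\operatorname{Reg}(T)\le B+\Delta_7(S+2NQ).$$

Solving for $S$ gives

$$\operatorname{Reg}(T)\le LS\le\frac{L}{\iota-\Delta_7}\,(B+2NQ\Delta_7).$$

This implies (8) term by term. Indeed, by Lemma 1(i) and $\gamma\beta\ge1$,

$$2NG\delta=\frac{2NG\Delta_3}{1-\sigma}\eta,\qquad 4N\kappa L\delta\le\frac{2NL\delta}{1-\beta}\le\frac{\Delta_6}{1-\sigma}\eta,\qquad N^{3/2}\kappa\le\frac{N^2\gamma\beta}{1-\beta}.$$

*Case (a).* Here $A_{i,0}=0$, so Assumption 4 at $t=1$ gives

$$1\le\|I-A_1^*\|+\|A_1^*\|\le(M_A+M)\eta.$$

Thus $\delta\ge\Delta_4\eta\ge Q$, and

$$\operatorname{Reg}(T)\le2NGQT\le2NG\delta T\le\Delta_8\eta T.$$

If $\mathcal X$ has two distinct points, then $\iota\le L$, so $L/(\iota-\Delta_7)\ge1$ and (8) follows. Otherwise the regret is zero. ∎

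## Appendix D

**Proof of Theorem 2.** Take $\lambda=\beta$, so that $\delta=O(\eta)$. By Lemma 2, $E_{i,t}=O(\eta)$ and

$$x_{i,t+1}-A_t^*\hat x_{i,t+1}=E_{i,t}\hat x_{i,t+1}=E_{i,t}\bar x_t+O(\eta^2).$$

The segment joining $x_{i,t+1}$ to $A_t^*\hat x_{i,t+1}$ lies in $\mathcal X$, within $O(\eta)$ of $\bar x_t$. Integrating the Lipschitz Hessian along it gives

$$\eta r_{i,t}=\big\langle\nabla^2\mathcal R(\bar x_t)E_{i,t}\bar x_t,\;\bar x_t-x_{t+1}^*\big\rangle+O(\eta^2),$$

uniformly in $i$ and $t$. The inner products sum to zero over $i$, because $\sum_iE_{i,t}=0$. Hence $\sum_{t,i}r_{i,t}=O(\eta T)$, and (A4) gives the result. ∎
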